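# Look-Ahead Exponents of Self-Secure Feedback Schemes for Gaussian Multiple-Access Wiretap Channels with Degraded Message Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** With feedback, a two-step Schalkwijk–Kailath (SK) scheme achieves the interference-free capacity region of the Gaussian multiple-access channel with degraded message sets, and it is secure by itself. The scheme needs the whole interference sequence in advance. In this paper, we study the rate loss when the transmitters see only $d$ symbols ahead. Let $(r_1,r_2)$ be the common and private rates, in nats, of the boundary point with input correlation $\rho$. First, we give a strongly secure linear scheme with loss $O(d^2e^{-2d\min(r_1,r_2)})$ for $\rho<1$ and $O(d^2e^{-2dr_1})$ for $\rho=1$. Next, for $\rho>0$, we prove a converse for all feedback codes, linear or not. If only a bound on the second moments of the interference is known, the optimal loss is $e^{-2r_1d+o(d)}$ whenever $\rho=1$, or $\rho>0$ and $r_1\le r_2$. For the sum capacity, and for a single user, the exponent is therefore exactly twice the capacity. For white Gaussian interference, we determine the exponent at the same points up to an explicit term that vanishes as the interference grows. Finally, feedback strictly enlarges the capacity region under white Gaussian interference for every sufficiently large finite $d$.

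## I. Introduction

Costa [2] showed that Gaussian interference known noncausally to the transmitter costs no rate. With feedback, a modified SK scheme [3] removes such interference without binning [4], [5], and multi-user versions appear in [6], [7]. The SK scheme also hides its message from a wiretapper with no further coding [8].

Dai, Li, Liang, Ma and Shamai [1] combined these properties for the Gaussian multiple-access wiretap channel with degraded message sets (GMAC-WT-DMS). In their scheme, the future interference enters only through two offsets added to the message points. The offsets involve the entire block, but their coefficients decay geometrically. This suggests a question: *how far ahead must the transmitters see, and can any code manage with less foresight than an SK-type scheme?*

The closest results on finite look-ahead are the following.

- Lattice strategies with look-ahead $d$ lose at most $O(\log d/d)$ on the single-user channel [9], [14]. They do not use feedback.
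- For a single user and an i.i.d. state, feedback does not increase capacity when the state is known causally or noncausally. A recent paper [10] gives a discrete channel on which it does increase capacity when $d=1$.

We know of no earlier lower bound on the loss of Gaussian feedback codes with finite look-ahead. Our contributions are as follows.

**1)** We replace the offsets of [1] by sliding offsets of length $d+1$ and obtain an exponentially small loss with vanishing total leakage (Theorem 1). The ingredients of this step are known: the two-step structure of [1], the control form of the SK scheme [11], [5], and finite preview control [12].

**2)** Our main contribution is a converse for arbitrary feedback codes (Theorem 2). We show that the past outputs of a nearly optimal code must carry a fixed amount of information about each state symbol by the time it arrives. This information is zero $d$ channel uses earlier. Near-optimality also limits its growth to an explicit factor per use, so the loss cannot be smaller than the corresponding exponential.

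**3)** The two bounds give the exact exponent for interference with a second-moment constraint, at the sum capacity and at boundary points with $\rho>0$ and $r_1\le r_2$ (Theorem 3). At these points, neither nonlinear coding nor dropping the secrecy constraint improves the exponent.

Throughout, logarithms are natural, $\phi_v$ is the $\mathcal N(0,v)$ density, and $S_i^j=(S_i,\dots,S_j)$. Conditional divergences are averaged over the conditioning variables. The letter $c$ denotes a sufficiently large constant that may change between occurrences. It depends only on the channel parameters, on $\rho$, and on the integer $m$ of Section IV.

Section II formulates the models. Section III gives the scheme, Section IV gives the converse and the exponent, and Section V concludes.

## II. Model Formulation and Preliminary

### A. The GMAC-WT-DMS with feedback and look-ahead $d$

At time $i\in\{1,\dots,N\}$,
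$$Y_i=X_{1,i}+X_{2,i}+S_i+\eta_{1,i},\qquad Z_i=Y_i+\eta_{2,i},$$
where the independent noises are white Gaussian with variances $\sigma_1^2,\sigma_2^2>0$. We set $S_i=0$ for $i>N$.

The messages $W_1,W_2$ are independent and uniform. Let $\Omega_1$ consist of $W_1$ and an independent random seed, and let $\Omega_2$ consist of $\Omega_1$, $W_2$ and a second independent seed. For $j=1,2$, the input $X_{j,i}$ is a function of $(\Omega_j,S^{i+d},Y^{i-1})$, and $\sum_iE[X_{j,i}^2]\le NP_j$ with $P_j>0$. The receiver decodes both messages from $Y^N$.

The state is independent of $\Omega_2$ and the noises. Fix $Q>0$.

- **Model I.** The $S_i$ are i.i.d. $\mathcal N(0,Q)$, as in [1].
- **Model II.** It is known only that $E[S_i^2]\le Q$ for every $i$. One code must meet all requirements for every such law.

The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability. The secrecy capacity region also requires $I(W_1,W_2;Z^N)\to0$.

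### B. Preliminary: the noncausal region and the rate loss

For $0\le\rho\le1$, define
$$\beta=\rho\sqrt{P_2/P_1},\quad P^*=(1+\beta)^2P_1,\quad \nu=(1-\rho^2)P_2+\sigma_1^2,\quad \tau=P^*+\nu,$$
$$r_1=\tfrac12\log(\tau/\nu),\qquad r_2=\tfrac12\log(\nu/\sigma_1^2).$$
With noncausal state information, the capacity region of Model I is the union over $\rho$ of the sets $\{R_2\le r_2,\ R_1+R_2\le r_1+r_2\}$ [1].

At $\rho=1$ we have $r_2=0$, and $r_1$ is the sum capacity. With $R_2=0$, this case is equivalent to the single-user channel with power $(\sqrt{P_1}+\sqrt{P_2})^2$.

For fixed $\rho$, the *rate loss* is the least $\delta\ge0$ such that $((r_1-\delta)^+,(r_2-\delta)^+)$ lies in the region for look-ahead $d$. We denote it by $\delta^{\rm I}(d)$ or $\delta^{\rm II}(d)$, with a subscript $s$ when secrecy is required. By definition,
$$\delta^{\rm I}\le\delta^{\rm II}\le\delta_s^{\rm II},\qquad \delta^{\rm I}\le\delta_s^{\rm I}\le\delta_s^{\rm II}.\tag{2.1}$$

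## III. A Self-Secure Feedback Scheme with Finite Look-Ahead

Let $r_0=\min(r_1,r_2)$ if $\rho<1$, and let $r_0=r_1$ if $\rho=1$.

**Theorem 1.** *For $0\le\rho\le1$ and all sufficiently large $d$,*
$$\delta_s^{\rm II}(d)\le c\,d^2e^{-2r_0d}.$$

*Proof.* First let $\rho<1$. For $0<\delta\le r_0/2$, put $a_j=e^{r_j-\delta}$ and $g_j=a_j-a_j^{-1}$, and fix $R_j<\log a_j$. Define
$$\mathbf A=\begin{pmatrix}a_1&0\\ g_1&a_2\end{pmatrix},\quad \mathbf g=\begin{pmatrix}g_1\\ g_2\end{pmatrix},\quad \mathbf 1=\begin{pmatrix}1\\1\end{pmatrix},\quad \mathbf B=\mathbf A-\mathbf 1\mathbf g^{T}=\begin{pmatrix}a_1^{-1}&-g_2\\0&a_2^{-1}\end{pmatrix}.$$

*Encoding:* Map $W_j\in\{1,\dots,|\mathcal W_j|\}$ to $\theta_j=W_j/(N|\mathcal W_j|)$. Starting from $\mathbf z_1=\boldsymbol\theta=(\theta_1,\theta_2)^T$, let
$$\mathbf z_{k+1}=\mathbf A\mathbf z_k+\mathbf 1Y_k,\qquad \tilde{\mathbf z}_k=\mathbf z_k+\sum_{j=0}^{d}\mathbf A^{-j-1}\mathbf 1S_{k+j}.$$
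The transmitters send
$$X_{1,k}=-\frac{g_1\tilde z_{1,k}}{1+\beta},\qquad X_{2,k}=\beta X_{1,k}-g_2\tilde z_{2,k}.$$
Since $\mathbf A$ is lower triangular, $X_{1,k}$ does not involve $W_2$. Substituting $Y_k=-\mathbf g^T\tilde{\mathbf z}_k+S_k+\eta_{1,k}$ gives
$$\tilde{\mathbf z}_{k+1}=\mathbf B\tilde{\mathbf z}_k+\mathbf 1\eta_{1,k}+\mathbf A^{-d-1}\mathbf 1S_{k+d+1}.\tag{3.1}$$

*Analysis of the transmission power:* The matrix $\mathbf B$ is stable. The solution of $\Sigma=\mathbf B\Sigma\mathbf B^T+\sigma_1^2\mathbf 1\mathbf 1^T$ is diagonal, with
$$g_1^2\Sigma_{11}=(a_1^2-1)a_2^2\sigma_1^2\le e^{-2\delta}P^*,\qquad g_2^2\Sigma_{22}=(a_2^2-1)\sigma_1^2\le e^{-2\delta}(1-\rho^2)P_2.$$
(The diagonal form corresponds to Lemma 1 of [1].) The part of $\tilde{\mathbf z}_k$ driven by the noise has covariance at most $\Sigma$, so it contributes at most $e^{-2\delta}P_j$ to the power of transmitter $j$.

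The remaining part is independent of the noise. By Minkowski's inequality, its second moment is at most $c\|\mathbf B^{k-1}\|^2+c\|\mathbf A^{-d-1}\|^2$. Hence
$$\frac1N\sum_kE[X_{j,k}^2]\le e^{-2\delta}P_j+c\,d^2e^{-2(r_0-\delta)d}+\frac cN.$$
Take $\delta=c'd^2e^{-2r_0d}$ with $c'$ large. For large $d$ we have $\delta d\le1$, and both power constraints hold for large $N$.

*Decoding:* The receiver computes
$$-\sum_{k=1}^Na_1^{-k}Y_k=\theta_1-a_1^{-N}z_{1,N+1}.$$
By (3.1), $E\|\mathbf z_{N+1}\|^2\le c$. Chebyshev's inequality therefore bounds the probability of rounding to a wrong message point by $cN^2e^{2N(R_1-\log a_1)}\to0$.

Given $\theta_1$, the receiver knows every $z_{1,k}$. It then decodes $\theta_2$ in the same way from
$$-\sum_{k=1}^Na_2^{-k}(Y_k+g_1z_{1,k})=\theta_2-a_2^{-N}z_{2,N+1}.$$

*Leakage analysis:* By (3.1), $Y_k$ equals $-\mathbf g^T\mathbf B^{k-1}\boldsymbol\theta$ plus a function of $(S^N,\eta_1^N)$, and this pair is independent of the messages. Thus
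$$I(W_1,W_2;Z^N)\le I(\boldsymbol\theta;Z^N\mid S^N,\eta_1^N)\le\frac1{2\sigma_2^2}\sum_kE(\mathbf g^T\mathbf B^{k-1}\boldsymbol\theta)^2\le\frac c{N^2}.$$

For $\rho=1$, delete the second coordinate and put $a_2=1$ in the expression for $\Sigma_{11}$. The same proof applies. ∎

In Model I with $\rho=1$, the last two terms of (3.1) form a white sequence. The scheme then achieves the sum rate $\log a$ for every $a>1$ with
$$(a^2-1)\big(\sigma_1^2+Qa^{-2(d+1)}\big)<P^*.\tag{3.2}$$

## IV. The Look-Ahead Exponent

### A. A converse for all feedback codes

**Theorem 2.** *Let $0<\rho\le1$, and let $m$ be a positive integer. For all sufficiently large $d$,*
$$\delta^{\rm II}(d)\ge\exp\Big\{-d\Big[2r_1+\log\Big(1+\frac{\tau}{mQ}\Big)\Big]-c\sqrt d\,\log d\Big\}.$$
*For $m=1$, the same bound holds for $\delta^{\rm I}(d)$.*

We use the following state law. Take $m$ disjoint time intervals $\mathcal I_1,\dots,\mathcal I_m$ of length $\lfloor N/m\rfloor$, and choose $J$ uniformly from $\{1,\dots,m\}$. The state is i.i.d. $\mathcal N(0,Q_m)$ on $\mathcal I_J$, where $Q_m=mQ$, and is zero elsewhere. This law is allowed in Model II, and for $m=1$ it is Model I. All information quantities below are conditional on the value of $J$.

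Put $\alpha=P^*/\tau$ and $\kappa=Q_m/(Q_m+\tau)$. Let $q(s|y)=\phi_{\kappa\tau}(s-\kappa y)$, which is the posterior density of a $\mathcal N(0,Q_m)$ variable observed in $\mathcal N(0,\tau)$ noise. For $u\in\mathbb R$, define the probability density
$$\gamma_u(s,y)\propto\phi_{Q_m}(s)\,\phi_{P^*}(u-\alpha s)\,\phi_\nu\big(y-u-(1-\alpha)s\big).$$
This is Costa's joint law, conditioned on his auxiliary variable. Completing squares gives
$$\gamma_u(y|s)=\phi_\nu\big(y-u-(1-\alpha)s\big),\qquad\gamma_u(s|y)=q(s|y),\qquad\gamma_u(s)=\phi_w\Big(s-\frac{wu}\tau\Big),\tag{4.1}$$
where $1/w=1/Q_m+P^*/\tau^2$.

Since $w<Q_m$, no multiple of $\gamma_u(s)$ is close to the prior. More precisely, there is $c_0>0$ such that
$$\int_{-1}^1\big|\xi^2\gamma_u(s)-\phi_{Q_m}(s)\big|\,ds\ge c_0\qquad\text{for all }\xi\ge0,\ u\in\mathbb R.\tag{4.2}$$
This is clear for $\xi=0$. Otherwise, the logarithm of the ratio of the two functions has second difference $-P^*/(4\tau^2)$ at the points $s-\frac12,s,s+\frac12$. Its absolute value is therefore at least $P^*/(16\tau^2)$ at one of them. Integrating over $|s|\le\frac14$ gives (4.2).

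For a given code, define
$$\Delta_n=D\big(P_{S_n|\Omega_1,S^{n-1},Y^N}\,\big\|\,q(\cdot|Y_n)\big),\qquad n\in\mathcal I_J,$$
$$\Delta_n'=D\big(P_{Y_n|\Omega_1,S^N,Y^{n-1}}\,\big\|\,\mathcal N(S_n+(1+\beta)X_{1,n},\nu)\big),\qquad 1\le n\le N.$$
The first lemma shows that these quantities are small on average for a nearly optimal code.

**Lemma 1.** *Let $\mu=1+\nu/(\beta\tau)$. Every sequence of codes achieving $(R_1,R_2)$ satisfies*
$$E_J\sum_{n\in\mathcal I_J}\big(\Delta_n+(\mu-1)\Delta_n'\big)\le N\big(r_1-R_1+\mu(r_2-R_2)\big)+o(N).$$

*Proof.* See Appendix A. ∎

The next lemma is a local, quantitative form of a classical fact: two compatible conditional densities determine the joint density [13]. Locality is needed because a mixture of widely separated $\gamma_u$ also nearly satisfies the hypothesis.

**Lemma 2.** *Let $(S,Y)$ have conditional density $p(s,y|K)$ given a random variable $K$. Suppose that, for some measurable function $\zeta$,*
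$$D\big(P_{Y|K,S}\,\|\,\mathcal N(\zeta(K,S),\nu)\big)+D\big(P_{S|K,Y}\,\|\,q(\cdot|Y)\big)\le\varepsilon.$$
*For $L\ge1$ and $H\ge cL$, there are measurable $\xi(K)\ge0$ and $u(K)$ such that*
$$E\int_{-3L}^{3L}\!\int_{\mathbb R}\Big(\sqrt{p(s,y|K)}-\xi\sqrt{\gamma_u(s,y)}\Big)^2dy\,ds\le e^{cLH}\big(\varepsilon+e^{-H^2/c}\big).\tag{4.3}$$

*Proof.* See Appendix B. ∎

By the triangle inequality in $L^2(dy)$, the bound (4.3) also holds for the $s$-marginals.

The third lemma bounds how much one output can increase the Hellinger distance between two such laws. Put
$$\Gamma=1+\frac{\tau^2}{\nu w}=e^{2r_1}\Big(1+\frac\tau{Q_m}\Big),\qquad\lambda_L=\frac1w\int_{-L}^Lz^2\phi_w(z)\,dz.$$

**Lemma 3.** *If $L^2\ge24w$, then for all $\xi,\xi'\ge0$ and $u,u'\in\mathbb R$,*
$$\int_{-L}^{L}\!\int_{\mathbb R}\Big(\xi\sqrt{\gamma_u(s,y)}-\xi'\sqrt{\gamma_{u'}(s,y)}\Big)^2dy\,ds\le\frac{\Gamma}{\lambda_L}\int_{-3L}^{3L}\Big(\xi\sqrt{\gamma_u(s)}-\xi'\sqrt{\gamma_{u'}(s)}\Big)^2ds.$$

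*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Fix the value of $J$ and a window $\{t-d,\dots,t+d\}\subseteq\mathcal I_J$. Let $\varepsilon$ be the sum of $\Delta_n+\Delta_n'$ over this window. We show that, for large $d$ and every code,
$$\varepsilon\ge\Gamma^{-d}e^{-c\sqrt d\log d}.\tag{4.4}$$

*Step 1: the local form of the code.* For $t-d\le n\le t$, let
$$K_n=(\Omega_1,\,Y^{n-1},\,S^{n-1},\,S_{n+1}^{t+d}).$$
Then $S_n+(1+\beta)X_{1,n}$ is a function $\zeta(K_n,S_n)$. The states after time $t+d$ are independent of $(K_n,S_n,Y_n)$. Hence the first divergence in Lemma 2, applied to $(K_n,S_n,Y_n)$, equals $\Delta_n'$. For the second divergence,
$$
\begin{aligned}
\sum_{j=n}^{t+d}\Delta_j&\overset{(a)}=D\Big(P_{S_n^{t+d}|\Omega_1,S^{n-1},Y^N}\,\Big\|\,\prod_{j=n}^{t+d}q(\cdot|Y_j)\Big)\\
&\overset{(b)}\ge D\big(P_{S_n|K_n,Y^N}\,\|\,q(\cdot|Y_n)\big)\overset{(c)}\ge D\big(P_{S_n|K_n,Y_n}\,\|\,q(\cdot|Y_n)\big),
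\end{aligned}\tag{4.5}
$$
where (a) is the chain rule, (b) is the chain rule with $S_n$ placed last, and (c) follows from convexity. Thus Lemma 2 applies at each of these times.

Take $L=\log d$. Take $H$ to be a constant multiple of $\sqrt d$, large enough that $e^{-H^2/c}\le(e\Gamma)^{-d}$ in (4.3). The right side of (4.3) is then at most
$$e_0^2:=e^{c\sqrt d\log d}\big(\varepsilon+(e\Gamma)^{-d}\big).\tag{4.6}$$

*Step 2: information about the future grows slowly.* Let $F=S_t^{t+d}$, and let $F'$ be an independent copy of $F$. Let $O_n=(\Omega_1,S^{t-1},Y^{n-1})$. Denote its density given $F=f$ by $p_n(o|f)$, taken with respect to the law of $(\Omega_1,S^{t-d-1})$ times Lebesgue measure on the other coordinates. Define
$$\psi_n(o,f)=\sqrt{p_n(o|f)}\prod_{j=t-d}^{n-1}\mathbf 1\{|s_j|\le L\},\qquad D_n^2=E\int\big(\psi_n(o,F)-\psi_n(o,F')\big)^2do.$$
No input before time $t-d$ depends on $F$, so $D_{t-d}=0$.

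For $n<t$, write $O_n=(O^-,S_n)$. Then $K_n=(O^-,F)$ and $O_{n+1}=(O^-,S_n,Y_n)$. There is a common factor $\chi(o^-,f)$, at most the square root of the density of $O^-$ given $f$, such that
$$\psi_n=\chi\sqrt{p(s_n|K_n)},\qquad\psi_{n+1}=\chi\sqrt{p(s_n,y_n|K_n)}\;\mathbf 1\{|s_n|\le L\}.$$

On $|s_n|\le3L$, replace the two square roots by $\xi\sqrt{\gamma_u(s_n)}$ and $\xi\sqrt{\gamma_u(s_n,y_n)}$ from Lemma 2. Each replacement costs at most $e_0$ in $L^2$, once for $F$ and once for $F'$. Now apply Lemma 3 for each $(o^-,f,f')$, with the amplitudes $\chi\xi$ at $f$ and at $f'$. The triangle inequality gives
$$D_{n+1}\le2e_0+\sqrt{\Gamma/\lambda_L}\,(D_n+2e_0).$$
Since $L=\log d$, we have $\lambda_L^d\to1$. Iterating $d$ times yields, for large $d$,
$$D_t\le8d\,\Gamma^{d/2}e_0.\tag{4.7}$$

*Step 3: this information cannot remain small.* Suppose that (4.4) fails for arbitrarily large $d$, with a constant larger than the one in (4.6). Along these $d$, (4.6) and (4.7) give $e_0\to0$ and $D_t\to0$. By the Cauchy–Schwarz inequality,
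$$E\,\mathrm{TV}\big(P_{O_t|F},P_{O_t|F'}\big)\le D_t+d\Pr\{|S_t|>L\}\to0.$$
By convexity, the law of $(O_t,F)$ approaches the product of its marginals in total variation. Under that product law, $S_t$ is $\mathcal N(0,Q_m)$ and independent of $K_t=(O_t,S_{t+1}^{t+d})$. Hence
$$E\int\big|p(s|K_t)-\phi_{Q_m}(s)\big|\,ds\to0.$$
On the other hand, Lemma 2 at time $t$ gives
$$E\int_{-1}^1\big|p(s|K_t)-\xi^2\gamma_u(s)\big|\,ds\le e_0(2+e_0)\to0.\tag{4.8}$$
Together these contradict (4.2), which proves (4.4).

*Step 4: summing over windows.* Each $\mathcal I_J$ contains $N/(m(2d+1))-O(1)$ disjoint windows. Apply Lemma 1 with $R_j\ge r_j-\delta$, use (4.4) in each window, and let $N\to\infty$. This gives
$$(1+\mu)\,\delta\ge\frac{\min(1,\mu-1)}{m(2d+1)}\,\Gamma^{-d}e^{-c\sqrt d\log d}.$$
Absorbing the prefactor into $c$ completes the proof. ∎

### B. The exponent and the rate gain from feedback

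**Theorem 3.** *Suppose that $\rho=1$, or that $0<\rho<1$ and $r_1\le r_2$. In Model II,*
$$\lim_{d\to\infty}-\frac1d\log\delta^{\rm II}(d)=\lim_{d\to\infty}-\frac1d\log\delta_s^{\rm II}(d)=2r_1.$$
*In Model I, with or without secrecy, every limit point of $-\frac1d\log\delta(d)$ lies in*
$$\big[\,2r_1,\ 2r_1+\log(1+\tau/Q)\,\big].$$
*If $0<\rho<1$ and $r_2<r_1$, the limit points lie in $[2r_2,2r_1]$ in Model II and in $[2r_2,\,2r_1+\log(1+\tau/Q)]$ in Model I.*

*Proof.* Combine Theorems 1 and 2 with (2.1). In Model II, let $d\to\infty$ first and then let $m\to\infty$. ∎

For comparison, Lemma 2 also gives a simple bound without feedback. We do not claim that its order is optimal.

**Corollary 1.** *In Model I without feedback, the rate loss at any $\rho\in(0,1]$ is at least $1/(c(d+1))$. Consequently, for all sufficiently large finite $d$, the secrecy capacity region with feedback contains rate pairs that are not achievable without feedback, even with no secrecy constraint.*

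*Proof.* Take $m=1$ and $K=(\Omega_1,S^{n-1},S_{n+1}^{n+d})$. Without feedback, $X_{1,n}$ is a function of $(K,S_n)$. By convexity and the argument for (4.5), Lemma 2 applies with $\varepsilon=\Delta_n'+\sum_{j=n}^{n+d}\Delta_j$.

Here $S_n$ is independent of $K$, so $p(s|K)=\phi_Q(s)$. Take $L=1$ and let $H$ be a large constant. Then (4.2) and the inequality in (4.8) force $\varepsilon\ge1/c$. Summing over disjoint windows of length $d+1$ and using Lemma 1 proves the first claim. The second claim follows from Theorem 1. ∎

### C. Numerical examples

Let $P_1=10$, $P_2=3$, $Q=5$ and $\sigma_1^2=10$, as in the second example of [1]. The noncausal sum capacity is $0.611$ nats. In Model I, (3.2) gives the following secure sum-rate losses, rounded to two digits.

| $d$ | 0 | 1 | 3 | 7 |
|---|---|---|---|---|
| Loss (nats) | $5.2\times10^{-2}$ | $1.6\times10^{-2}$ | $1.3\times10^{-3}$ | $1.0\times10^{-5}$ |

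In Model II, the exact sum-rate exponent for these parameters is $2r_1\approx1.22$.

The condition $r_1\le r_2$ is equivalent to $\tau\sigma_1^2\le\nu^2$, so it holds for every fixed $\rho<1$ once the noise is weak enough. For $P_1=1$, $P_2=1.5$ and $\sigma_1^2=0.1$, as in the first example of [1], it holds for $0<\rho\le0.78$.

## V. Conclusion

Under a second-moment constraint on the interference, approaching the sum capacity $C$ within $\delta$ requires and suffices with look-ahead $(1+o(1))\log(1/\delta)/(2C)$. A linear feedback scheme attains this value and is strongly secure by itself. The same law holds, with the common rate $r_1$ in place of $C$, at boundary points with $\rho>0$ and $r_1\le r_2$. Two questions remain open:

- For white Gaussian interference of fixed power, can the term $\log(1+\tau/Q)$ in Theorem 3 be removed?
- For $0<\rho<1$ and $r_2<r_1$, is the exponent equal to $2r_2$?

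## Appendix A: Proof of Lemma 1

Given $(\Omega_2,S^N)$, the output density is
$$p(y^N|\Omega_2,S^N)=\prod_i\phi_{\sigma_1^2}(y_i-S_i-X_{1,i}-X_{2,i}).$$
We compare it with two reference densities. First,
$$E\log\frac{p(Y^N|\Omega_2,S^N)}{\prod_i\phi_\tau(Y_i-S_i)}=N(r_1+r_2)+\sum_i\frac{E(X_{1,i}+X_{2,i})^2+\sigma_1^2-\tau}{2\tau}.\tag{A1}$$
Let $P^\circ$ be the law of the pair formed by $S^N$ and $S^N$ plus white $\mathcal N(0,\tau)$ noise. The left side of (A1) equals
$$D(P_{Y^N|\Omega_2}\|P^\circ_{Y^N})+D(P_{S^N|Y^N,\Omega_2}\|P^\circ_{S^N|Y^N})\ge I(\Omega_2;Y^N)+\sum_{n\in\mathcal I_J}\Delta_n.$$
In the second term, we replaced $\Omega_2$ by $\Omega_1$ using convexity and then applied the chain rule.

Second,
$$E\log\frac{p(Y^N|\Omega_2,S^N)}{\prod_i\phi_\nu(Y_i-S_i-(1+\beta)X_{1,i})}=Nr_2+\sum_i\frac{E(X_{2,i}-\beta X_{1,i})^2+\sigma_1^2-\nu}{2\nu}.\tag{A2}$$
The denominator is a conditional density of $Y^N$ given $(\Omega_1,S^N)$. Hence the left side of (A2) equals $I(\Omega_2;Y^N|\Omega_1,S^N)+\sum_n\Delta_n'$.

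Add (A1) to $\mu-1$ times (A2). Since $(\mu-1)/\nu=1/(\beta\tau)$, the terms in $E[X_{1,i}X_{2,i}]$ cancel. The two sums on the right combine to
$$\frac1{2\tau}\sum_i\Big[(1+\beta)\big(E[X_{1,i}^2]-P_1\big)+(1+\beta^{-1})\big(E[X_{2,i}^2]-P_2\big)\Big],$$
whose average over $J$ is at most zero by the power constraints.

By Fano's inequality, the two mutual informations, averaged over $J$, are at least $N(R_1+R_2)-o(N)$ and $NR_2-o(N)$, respectively. The lemma follows. ∎

## Appendix B: Proof of Lemma 2

Suppressing $K$, put
$$h=\sqrt{p(s,y)},\qquad h_1=\sqrt{p(s)\,\phi_\nu(y-\zeta(s))},\qquad h_2=\sqrt{p(y)\,q(s|y)}.$$
Norms are in $L^2(P_K\times ds\,dy)$, and a subscript restricts the domain. Since $\int(\sqrt p-\sqrt{p'})^2\le D(p\|p')$, we have
$$\|h-h_2\|^2\le\varepsilon,\qquad\|h_1-h_2\|^2\le2\varepsilon.$$
Let $\mathcal S=\{|s|\le3L\}$, $\mathcal B=\mathcal S\cap\{|y|\le H\}$ and $\mathcal T=\mathcal S\cap\{|y|>H/4\}$.

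If $H\ge cL$ and $|y|>H/4$, then $q(\cdot|y)$ gives mass at most $e^{-H^2/c}$ to $[-3L,3L]$. With $\varepsilon'=\varepsilon+e^{-H^2/c}$, it follows that
$$\|h_2\|_{\mathcal T}^2\le\varepsilon',\qquad\|h_1\|_{\mathcal T}^2\le4\varepsilon'.\tag{B1}$$
By averaging, there is a nonrandom $s_0\in[0,1]$ such that
$$E\int(h_1-h_2)^2(s_0,y)\,dy+E\int_{|y|>H/4}h_1^2(s_0,y)\,dy\le6\varepsilon'.\tag{B2}$$

We extend $h_1$ from the line $s=s_0$ to the plane. Set $u=\zeta(s_0)-(1-\alpha)s_0$ and $\xi_0^2=p(s_0)/\gamma_u(s_0)$. By (4.1),
$$h_0(s,y):=h_1(s_0,y)\sqrt{\frac{q(s|y)}{q(s_0|y)}}=\xi_0\sqrt{\gamma_u(s,y)}.$$
The function $h_2$ is obtained from $h_2(s_0,\cdot)$ by the same multiplier. On $\mathcal B$ this multiplier is at most $e^{cLH}$, so (B2) gives
$$\|h_0-h_2\|_{\mathcal B}^2\le e^{cLH}\varepsilon'.\tag{B3}$$

Let $\mathcal E=\{|\zeta(K,s_0)|\le H/2\}$, and take $\xi=\xi_0\mathbf 1_{\mathcal E}$. Outside $\mathcal E$, at least half the mass of $h_1^2(s_0,\cdot)$ lies in $|y|>H/4$. By (B2) and the bound on the multiplier,
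$$\|h_0\mathbf 1_{\mathcal E^c}\|_{\mathcal B}^2\le e^{cLH}\varepsilon'.\tag{B4}$$

On $\mathcal E$ and for $|s|\le3L$, the mean of $\gamma_u(\cdot|s)$ has absolute value at most $H/2+4L\le3H/4$. Its mass outside $[-H,H]$ is therefore at most $e^{-H^2/c}$ times its mass inside. By (B3) and $\|h_2\|=1$, after enlarging $c$ if necessary,
$$\|h_0\mathbf 1_{\mathcal E}\|_{\mathcal S\setminus\mathcal B}^2\le e^{-H^2/c}\|h_0\|_{\mathcal B}^2\le e^{cLH}\varepsilon'.\tag{B5}$$

Finally,
$$\|h-h_0\mathbf 1_{\mathcal E}\|_{\mathcal S}\le\|h-h_2\|+\|h_2\|_{\mathcal T}+\|h_2-h_0\|_{\mathcal B}+\|h_0\mathbf 1_{\mathcal E^c}\|_{\mathcal B}+\|h_0\mathbf 1_{\mathcal E}\|_{\mathcal S\setminus\mathcal B}.$$
Substituting (B1) and (B3)–(B5) proves (4.3). ∎

## Appendix C: Proof of Lemma 3

The claim is immediate if $\xi\xi'=0$. Otherwise, let $f=\xi\sqrt{\gamma_u(s)}$ and $g=\xi'\sqrt{\gamma_{u'}(s)}$. By (4.1), the inner integral on the left equals
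$$(f-g)^2+2fg\big(1-e^{-(u-u')^2/(8\nu)}\big)\le(f-g)^2+\frac{(u-u')^2}{4\nu}fg.\tag{C1}$$

The function $fg$ is a multiple of $\phi_w(s-\bar s)$ for some $\bar s$. We claim that
$$\inf_z\int_{-3L}^{3L}(s-z)^2fg\,ds\ge\lambda_Lw\int_{-L}^Lfg\,ds.\tag{C2}$$

- If $|\bar s|\le2L$, restrict the left integral to $[\bar s-L,\bar s+L]$. The infimum is then attained at $z=\bar s$ and equals $\lambda_Lw\int_{\mathbb R}fg$.
- If $\bar s>2L$, then $fg$ is increasing on $[-L,2L]$. Restricting to $[L,2L]$ bounds the left side below by $f(L)g(L)L^3/12\ge(L^2/24)\int_{-L}^Lfg$, which suffices because $L^2\ge24w$.
- The case $\bar s<-2L$ is symmetric.

Next, $\log(f/g)$ is affine in $s$ with slope $(u-u')/(2\tau)$, and $(f-g)^2\ge fg\log^2(f/g)$. Hence (C2) gives
$$\int_{-3L}^{3L}(f-g)^2ds\ge\frac{(u-u')^2}{4\tau^2}\,\lambda_Lw\int_{-L}^Lfg\,ds.$$
Integrating (C1) over $[-L,L]$ and using this bound yields the factor $1+\tau^2/(\nu w\lambda_L)\le\Gamma/\lambda_L$. ∎
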